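# Private Information Retrieval with Dynamic Side Information: Exact Single-Database Capacity with Lookahead, and the Online Cost Within One Message

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private information retrieval (PIR) with dynamic side information. A user makes a long sequence of requests to $N$ read-only databases that replicate $K$ long messages. The whole sequence must be hidden from any $T$ databases. Between requests the user keeps a secret, arbitrarily coded cache of the size of $M$ messages, and every bit downloaded to update it is counted.

For a single database, and more generally for $T=N$, we determine the optimal long-run download for all $K$ and $M$ when the user knows the upcoming requests. The capacity is $(2M+1)/K$ whenever $2M$ is an integer and $K\ge M(2M+1)$. It tends to $2\mu/(1-\mu^2)$ when $M=\mu K$ and $K\to\infty$. If requests arrive online, the optimal download grows by at most one message per request, so the online capacity is $(1+o(1))(2M+1)/K$ for integer $M=o(K)$. With fixed private side information the capacity is only $1/(K-M)$. The converse covers nonlinear schemes and queries that depend on the cached data.

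For $T<N$ we give upper and lower bounds, which do not meet in general. They show that for two non-colluding databases and $K\ge7$, a dynamic cache beats memory sharing even after its upkeep is paid for. This answers a question of Tandon.

## 1 Introduction

In PIR [2], a user retrieves one of $K$ messages from $N$ replicated databases without revealing which one. The capacity is the largest number of desired bits per downloaded bit, for long messages. Write
$$\Psi(A,B)=(1+A+\cdots+A^{B-1})^{-1}.$$
Sun and Jafar showed that the capacity is $\Psi(1/N,K)$, and that it is $\Psi(T/N,K)$ if any $T$ databases may collude [3,4].

Several works ask how much is gained if the user can store $M$ messages' worth of data.

- For a fixed public cache and $T=1$, Tandon [6] showed that the optimal normalized download is $(1-M/K)/\Psi(1/N,K)$. It is attained by *memory sharing*: store the same fraction of every message and retrieve the rest by ordinary PIR.
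- For one database and $M$ secretly chosen cached messages, Kadhe et al. [5] showed that the download is $\lceil K/(M+1)\rceil$ if the query may expose the side information. It is $K-M$ if the demand and the side information must remain jointly private.
- Chen, Wang and Jafar [1] solved the jointly private problem for all $N$ and $T$. The capacity is $\Psi(T/N,K-M)$, the same as if the side information were public.

A principal reason to keep side information private is to use it again. The results above suggest that reuse is very expensive, since it raises the single-database download from about $K/(M+1)$ to $K-M$. But a user can also spend the side information and renew it from later downloads. Tandon [6, Section 4] posed this *dynamic* problem. He asked whether it can improve on memory sharing once renewal is paid for, and what the tradeoff is. Related models treat a single retrieval with an unknown cache [7] or with partly reusable side information [8], or several retrievals with no limit on the user's memory [9].

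In cryptography, the same idea appears as PIR with client preprocessing [10–12]. For one server and information-theoretic privacy, Ishai, Shi and Wichs [13] proved a nearly tight lower bound on the tradeoff between client storage and bandwidth: their product must be of the order of the database size. Wang and Ren [14] match this order up to constant factors. These works also control upload and computation, which we do not. To our knowledge, they do not determine the leading constant or an exact tradeoff.

Our first result is the exact tradeoff for $T=N$ and all $K,M$, when the user can look ahead in the request sequence. For integer $M$ and $K\ge M(2M+1)$, the download is $K/(2M+1)$. Thus unlimited reuse, with renewal included, can cost about half as much as the single use of $M$ uncoded messages in [5].

Our second result removes the lookahead at a cost of at most one message per request. This determines the online capacity asymptotically for integer $M=o(K)$. Our third result bounds the capacity for every $N$ and $T$, and answers Tandon's first question affirmatively in his own setting with two databases.

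Several ingredients are borrowed. Removing known symbols with an MDS code is from [1,5]. Single-use secret linear "hints", renewed by streaming the database, are from [10–12]. The $T$-private masks in Section 6 are those of [16]. Averaging over message orders follows [6], and charging successive demands to one cache is familiar from coded caching converses [15]. The new elements are a staggered renewal schedule for parts of messages, and a converse that matches it by combining two monotonicity properties of the databases' view.

Section 2 gives the model and Section 3 the results. Sections 4–6 contain the proofs, and Section 7 concludes.

*Notation:* $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, and $x^+=\max(x,0)$. For a set $V$, $W_V=(W_k)_{k\in V}$. The $k$-th unit vector is $e_k$. Throughout, $\rho=T/N$.

## 2 Problem Statements

### 2.1 Retrieval with Lookahead

There are $K\ge2$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $L$ bits and stored at all $N$ databases. Let $1\le T\le N$, and let $M\in[0,K]$ be real. The user has an arbitrary request sequence $\theta\in[K]^n$ and finite private randomness $R$ independent of $W$.

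The cache after round $j$ is $Z_j$. The initial cache $Z_0$ is any function of $(\theta,R,W)$. Round $j\in[n]$ has three steps.

1. The user sends queries $Q_{j,1},\dots,Q_{j,N}$, which are functions of $(\theta,R,Z_{j-1})$.
2. Database $m$ returns $A_{j,m}$, a function of $(Q_{j,m},W)$. For each query, the possible answers form a prefix-free set of bit strings.
3. From $(\theta,R,Z_{j-1})$ and $A_j=(A_{j,m})_{m\in[N]}$, the user computes an estimate $\hat W_j$ and the new cache $Z_j$.

The databases may analyze all their past queries, but they do not store data on the user's behalf.

A download cost $D$ is *achievable* if for every $\epsilon>0$ there is a scheme with $n,L\ge1/\epsilon$ that satisfies the following conditions for every $\theta$.

- **[Cache]** Each $Z_j$ takes at most $2^{(M+\epsilon)L}$ values.
- **[Correctness]** $\Pr(\hat W_j\ne W_{\theta_j})\le\epsilon$ for each $j$.
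- **[Privacy]** For each $\mathcal T\subseteq[N]$ with $|\mathcal T|=T$, the distribution of $\big(W,(Q_{j,m})_{j\in[n],m\in\mathcal T}\big)$ does not depend on $\theta$.
- **[Download]** The expected total length of all answers is at most $n(D+\epsilon)L$.

Let $D^{\rm la}$ be the infimum of the achievable costs. The capacity is $C^{\rm la}=1/D^{\rm la}$.

The free initial cache does not affect this value, because downloading all messages once has negligible long-run cost. The user is not charged for remembering $\theta$ and $R$. In our schemes, neither this information nor the upload grows with $L$. The cache constraint applies between rounds. Our schemes are linear, so within a round the user can fold arriving symbols into running sums.

### 2.2 Online Retrieval

A scheme is *online* if $Z_0$ does not depend on $\theta$, and round $j$ depends on $\theta$ only through $\theta_1,\dots,\theta_j$. Define $D^{\rm on}$ and $C^{\rm on}=1/D^{\rm on}$ accordingly. Clearly $D^{\rm la}\le D^{\rm on}$.

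In both models, the pair $(M,D)=(K,0)$ is achievable, and a larger cache cannot hurt. We may also split every message in two and run a different scheme on each part, with independent randomness. This gives convex combinations of the pairs achieved below.

## 3 Main Results

For integers $0\le p<t\le K$, define
$$
M_{t,p}=\frac{t-1}{2}+\frac{p(p+1)}{2t},\qquad D_{t,p}=\frac{K-p}{t}.\tag{1}
$$
Let $\Delta_K:[0,K]\to[0,K]$ be the lower convex envelope of the points $(M_{t,p},D_{t,p})$ and $(K,0)$.

**Theorem 1.** *For $T=N$, in particular for a single database, and for all $K$ and $M$,*
$$D^{\rm la}=\Delta_K(M).$$
*Moreover:*

*(i) If $2M$ is an integer and $K\ge M(2M+1)$, then $C^{\rm la}=(2M+1)/K$.*

*(ii) If $M=\mu K$ with $0<\mu<1$ fixed, then $C^{\rm la}\to 2\mu/(1-\mu^2)$ as $K\to\infty$.*

Two features of the optimal scheme are worth noting.

1. Its queries are fixed in advance, and the point $(M_{t,p},D_{t,p})$ needs only the next $t-1$ requests. With lookahead, randomized or data-dependent queries give no advantage.
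2. The factor $2$ comes from staggering. A store that is filled and then steadily used up is half empty on average. Different parts of the messages are renewed at different times, so the cache only has to hold this average.

**Theorem 2.** *For $T=N$ and all $K$ and $M$,*
$$\Delta_K(M)\le D^{\rm on}\le\Delta_K(M)+1 .$$
*If $2M$ is an integer and $2M+1\le K$, then*
$$\frac{K}{2M+1}-\frac14\le D^{\rm on}\le\frac{K+2M}{2M+1}.\tag{2}$$
*In particular, $C^{\rm on}=(1+o(1))(2M+1)/K$ for integer $M=o(K)$.*

For example, take one database with $K=1000$ and $M=20$.

| Use of the cache | Optimal download per request |
|---|---|
| Fixed private side information [1,5] | $980$ |
| Uncoded side information, used once [5] | $48$ |
| Dynamic, with lookahead | $1000/41\approx24.39$ |
| Dynamic, online | between $1000/41$ and $1040/41\approx25.37$ |

When $M$ is proportional to $K$, the gap of one message is comparable to $\Delta_K(M)$. We do not determine the online capacity in that regime.

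**Theorem 3.** *Let $1\le T\le N$ and $0\le M<K$.*

*(i) Every scheme, with or without lookahead, obeys*
$$
D^{\rm la}\ge\frac1\rho\,\Delta_K\big(K-\rho(K-M)\big),\qquad
C^{\rm la}\le\frac{(K+1)^2}{(K-M)(K-M+1)}-\rho.\tag{3}
$$

*(ii) Let $T<N$, let $a=\lceil (K-1)(N-T)/T\rceil$, and let $b\ge1$ be an integer. Then*
$$
M\ge\rho\,\frac{b(2a+b-1)}{2(a+b)}\quad\Longrightarrow\quad D^{\rm on}\le\frac{a/(1-\rho)+b}{a+b}.\tag{4}
$$

*(iii) For $N=2$, $T=1$, $K\ge7$ and $0<M<K$,*
$$D^{\rm on}<(1-M/K)/\Psi(1/2,K).$$
*For fixed $N/2<T<N$ and $M=\mu K$ with $0<\mu<1$,*
$$\limsup_{K\to\infty}D^{\rm on}<\frac{1-\mu}{1-\rho}.$$

These bounds have two consequences.

1. The right sides in (iii) are the costs of memory sharing. So the equivalence between private and public side information in [1] fails once the side information may change over time.
2. For integer $M=o(K)$, both capacities lie between $\frac12-o(1)$ and $1+o(1)$ times
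$$1-\frac TN+\frac{2M+1}{K},$$
uniformly in $N$ and $T$. The upper bound is (3). For the lower bound, use either the scheme of [4] or the scheme of Theorem 2 at one database.

## 4 Proof of Theorem 1

### 4.1 Achievability

Only one database is used. Split each message into $t$ equal symbols $W_{k,1},\dots,W_{k,t}$. Each symbol is a vector over $\mathbb F_q$, where $q\ge K$ is a power of two. *Layer* $\ell$ is $w^{(\ell)}=(W_{1,\ell},\dots,W_{K,\ell})$.

#### 4.1.1 Example with $(K,M)=(4,1)$

Take $t=3$ and $p=0$. The database sends the three layers in rotation. From each layer, the user keeps the symbols needed for the next two requests.

| Round | Download | Cache after the round |
|---|---|---|
| 1 | $w^{(1)}$ | $W_{\theta_2,3},\ W_{\theta_2,1},\ W_{\theta_3,1}$ |
| 2 | $w^{(2)}$ | $W_{\theta_3,1},\ W_{\theta_3,2},\ W_{\theta_4,2}$ |
| 3 | $w^{(3)}$ | $W_{\theta_4,2},\ W_{\theta_4,3},\ W_{\theta_5,3}$ |

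In each round, two desired symbols come from the cache and one from the download. The cache holds $L$ bits and the download is $4L/3$ bits. The rate is $3/4$, compared with $1/3$ for fixed private side information.

#### 4.1.2 Arbitrary $(K,M)$

Fix $0\le p<t\le K$. Let $G$ be a $(K-p)\times K$ Vandermonde matrix with distinct nodes, so any $K-p$ of its columns are independent.

**Scheme.** Layer $\ell$ is *renewed* in the rounds $j\equiv\ell\pmod t$. At the start of such a round, the user holds $p$ distinct entries of $w^{(\ell)}$. The user downloads $Gw^{(\ell)}$, which determines the other entries, including $W_{\theta_j,\ell}$. The user then stores two kinds of entries.

- For $1\le s\le t-p-1$, the entry $W_{\theta_{j+s},\ell}$ is kept until round $j+s$.
- A set of exactly $p$ entries, containing those indexed by $\theta_{j+t-p},\dots,\theta_{j+t-1}$, is kept until round $j+t$. If requests repeat, the set is padded arbitrarily.

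These entries serve the next $t-1$ requests in this layer and supply the $p$ known entries for the next renewal. To start and end the scheme, set $\theta_j=1$ for $j\notin[n]$, and let $Z_0$ be the cache that the rule prescribes after round $0$.

Decoding is exact. The queries do not depend on $\theta$, so the scheme is private.

**Cost.** Each round downloads $K-p$ symbols, or $D_{t,p}L$ bits. For $0\le r<t$, a layer occupies $\max(t-1-r,p)$ symbols $r$ rounds after its renewal. At any time, the $t$ layers have $t$ different values of $r$. The cache therefore holds
$$
\frac Lt\sum_{r=0}^{t-1}\max(t-1-r,p)=\frac Lt\left(\frac{t(t-1)}2+\frac{p(p+1)}2\right)=M_{t,p}L\tag{5}
$$
bits. Convex combinations give $D^{\rm la}\le\Delta_K(M)$.

### 4.2 Converse

We allow any $T\le N$ here, because the same argument is needed for Theorem 3.

#### 4.2.1 The view of the colluding databases

The first lemma describes what a window of consecutive rounds reveals about $W$, given $i$ of the messages. The terms $\eta$ measure information carried by answers. The terms $\kappa$ measure information carried by queries, which may depend on the cached data.

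**Lemma 1.** *Suppose $D$ is achievable. There are nonnegative numbers $\eta(s,i),\kappa(s,i)$, for $s\in[K]$ and $i\in[0:K]$, such that, with*
$$h(j,i)=\sum_{s=1}^j\big(\eta(s,i)+\kappa(s,i)\big),$$
*the following hold.*

*(a) $\rho D\ge\eta(1,i)\ge\eta(2,i)\ge\cdots\ge\eta(K,i)$.*

*(b) $h(j,K)=0$. The differences $h(j,i)-h(j,i+1)$ lie in $[0,1]$ and are nondecreasing in $i$.*

*(c) For each $i\in[0:K-1]$,*
$$\sum_{s=1}^{K-i}\eta(s,i+s-1)\ge\rho\,(K-i-M).$$

*Proof.* Take a scheme with parameter $\epsilon\le1/K$. Let $\mathbb E$ denote the uniform average over three indices: a starting time $u\in[0:n-K]$, a $T$-subset $\mathcal T\subseteq[N]$, and a permutation $\sigma$ of $[K]$. Put $V_i=\{\sigma(1),\dots,\sigma(i)\}$. Let $\Pi_s$ consist of all queries to and answers from $\mathcal T$ in rounds $u+1,\dots,u+s$. Define
$$
\begin{aligned}
\eta(s,i)&=\tfrac1L\,\mathbb E\,H\big(A_{u+s,\mathcal T}\mid Q_{u+s,\mathcal T},\Pi_{s-1},W_{V_i}\big),\\
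\kappa(s,i)&=\tfrac1L\,\mathbb E\,I\big(W;Q_{u+s,\mathcal T}\mid\Pi_{s-1},W_{V_i}\big).
\end{aligned}\tag{6}
$$
By privacy, none of the terms being averaged depends on $\theta$. Answers are functions of the queries and $W$, so each term is a conditional mutual information with $W$ and is at most $KL$. The chain rule gives
$$h(j,i)=\tfrac1L\,\mathbb E\,I(W;\Pi_j\mid W_{V_i}).$$

*Proof of (a).* Prefix-freeness gives $H(A_{j,m}\mid Q_{j,m})\le$ the expected length of $A_{j,m}$. Each database belongs to a fraction $\rho$ of the sets $\mathcal T$. Hence
$$\eta(1,i)\le\frac{\rho\,n(D+\epsilon)}{n-K+1}.$$
In the term for $(u,s+1)$, remove round $u+1$ from the conditioning. This cannot decrease the entropy, and it gives the term for $(u+1,s)$. Shifting the range of $u$ changes only its endpoints, so
$$\eta(s+1,i)\le\eta(s,i)+\frac{K}{n-K+1}.$$

*Proof of (b).* Clearly $h(j,K)=0$. Since the messages are independent,
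$$
h(j,i)-h(j,i+1)=1-\tfrac1L\,\mathbb E\,H\big(W_{\sigma(i+1)}\mid\Pi_j,W_{V_i}\big)\in[0,1].
$$
The average entropy on the right is nonincreasing in $i$. To see this, drop $W_{\sigma(i+1)}$ from the conditioning in $H(W_{\sigma(i+2)}\mid\Pi_j,W_{V_{i+1}})$, and interchange $\sigma(i+1)$ and $\sigma(i+2)$ in the average.

*Proof of (c).* Fix $u$, $\sigma$ and $i$. Choose a request sequence with $\theta_{u+s}=\sigma(i+s)$ for $s\in[K-i]$. Put
$$Y_s=\big(R,\ Z_u,\ A_{u+1},\dots,A_{u+s-1},\ W_{V_{i+s-1}}\big).$$
This determines $Z_{u+s-1}$ and all queries in rounds $u+1,\dots,u+s$. The cache constraint and the chain rule give
$$
\begin{aligned}
(K-i-M-\epsilon)L&\le H(W\mid R,Z_u,W_{V_i})\\
&\le\sum_{s=1}^{K-i}\Big[H(A_{u+s}\mid Y_s)+H\big(W_{\sigma(i+s)}\mid A_{u+s},Y_s\big)\Big].
\end{aligned}
$$
By Fano's inequality, each second term is at most $1+\epsilon L\le2\epsilon L$. For the first terms, Han's inequality [17, Section 17.6] gives
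$$
\begin{aligned}
\rho\,H(A_{u+s}\mid Y_s)&\le\binom NT^{-1}\sum_{\mathcal T}H(A_{u+s,\mathcal T}\mid Y_s)\\
&\le\binom NT^{-1}\sum_{\mathcal T}H\big(A_{u+s,\mathcal T}\mid Q_{u+s,\mathcal T},\Pi_{s-1},W_{V_{i+s-1}}\big).
\end{aligned}
$$
The last step holds because its conditioning variables are functions of $Y_s$. The last expression does not depend on our choice of $\theta$. Averaging over $u$ and $\sigma$ gives (c) up to an error of $(2K+1)\epsilon$.

Finally, let $\epsilon\to0$ along a subsequence on which the finitely many bounded numbers in (6) converge. The limits satisfy (a)–(c). ∎

#### 4.2.2 Two inequalities

Set $d=\rho D$ and $M'=K-\rho(K-M)$. For $T=N$, these are just $D$ and $M$. For $j\in[K]$, define
$$
\eta_j=\eta(j,j-1),\qquad \kappa_j=\kappa(j,j-1),\qquad g_j=h(j,j-1)-h(j,j)\in[0,1],
$$
and put $\kappa=\sum_j\kappa_j$. Informally, $g_j$ is the fraction of the $j$-th requested message that can be learned from the view of $j$ rounds and the previous $j-1$ requested messages.

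**Lemma 2.** *We have*
$$M'\ge\sum_{j=1}^K(1-g_j)+\kappa.\tag{7}$$
*Moreover, let $\lambda>0$ and $c_j=\min(\lambda,1/j)$. Then for every $j\in[K]$,*
$$\sum_{i<j}c_ig_i+(K-j+1)\,c_jg_j\le d+\lambda\kappa.\tag{8}$$

*Proof.* With $h(0,0)=0$, the definitions give
$$h(j,j-1)=h(j-1,j-1)+\eta_j+\kappa_j.\tag{9}$$
Summing over $j$ and using $h(K,K)=0$ yields $\sum_jg_j=\sum_j\eta_j+\kappa$. Lemma 1(c) with $i=0$ says $\sum_j\eta_j\ge K-M'$. This proves (7).

For (8), we first show by induction that
$$
c_j\,h(j,j-1)+\sum_{i<j}c_ig_i\le jc_j\,d+\sum_{i\le j}c_i\kappa_i.\tag{10}
$$
For $j=1$, this is $\eta_1\le d$. By (9), passing from $j$ to $j+1$ changes the left side by
$$c_{j+1}(\eta_{j+1}+\kappa_{j+1})-(c_j-c_{j+1})\,h(j,j).$$
Lemma 1(a) gives $h(j,j)\ge j\eta_{j+1}$ and $\eta_{j+1}\le d$. The sequence $c_j$ is nonincreasing and $jc_j$ is nondecreasing. So the change is at most
$$
c_{j+1}\kappa_{j+1}+\big((j+1)c_{j+1}-jc_j\big)\eta_{j+1}\le c_{j+1}\kappa_{j+1}+\big((j+1)c_{j+1}-jc_j\big)d .
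$$
This is the change in the right side, which proves (10).

By Lemma 1(b), $h(j,j-1)$ is a sum of $K-j+1$ differences, each at least $g_j$. Substituting this in (10), and using $jc_j\le1$ and $c_i\le\lambda$, gives (8). ∎

#### 4.2.3 Converse for $(K,M)=(4,1)$ and $T=N$

Take $\lambda=1$. The cases $j=2$ and $j=3$ of (8) are
$$g_1+\tfrac32g_2\le D+\kappa,\qquad g_1+\tfrac12g_2+\tfrac23g_3\le D+\kappa.$$
Their average is $g_1+g_2+\frac13g_3\le D+\kappa$. By (7), $M\ge3-g_1-g_2-g_3+\kappa$. Therefore
$$D+M\ge3-\tfrac23g_3\ge\tfrac73.$$
At $M=1$ this gives $D\ge4/3$, matching Section 4.1.1.

#### 4.2.4 Converse for arbitrary $(K,M)$

Fix $\lambda\ge1/K$, and put $\omega_j=\lambda/c_j=\max(1,\lambda j)$. Choose any $t\in[K]$ such that
$$\lambda t\ge1,\qquad\sum_{j<t}\omega_j\le K\le\sum_{j\le t}\omega_j.\tag{11}$$
The smallest $t$ satisfying the last inequality will do. Indeed, it is at most $K$. If it had $\lambda t<1$, then $\omega_1=\dots=\omega_t=1$, so $t=K$, contrary to $\lambda\ge1/K$.

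Let $p$ be the number of $j<t$ with $\lambda j<1$, and set
$$
\omega^*=K-\sum_{j<t}\omega_j=K-p-\frac\lambda2\big(t(t-1)-p(p+1)\big).\tag{12}
$$
By (11), $0\le\omega^*\le\lambda t$.

Write $\gamma_j=c_jg_j$ and
$$\nu_j=\frac{d+\lambda\kappa-\sum_{i<j}\gamma_i}{K-j+1}.$$
Inequality (8) says $\gamma_j\le\nu_j$. For $j<K$, it follows that
$$(K-j)\nu_{j+1}=(K-j+1)\nu_j-\gamma_j\ge(K-j)\nu_j.$$
So $\nu_j$ is nondecreasing, and $\gamma_j\le\nu_t$ for all $j\le t$. The nonnegative numbers $\omega_1-1,\dots,\omega_{t-1}-1,\omega^*$ sum to $K-t+1$. Hence
$$
\begin{aligned}
\lambda\sum_{j<t}g_j+\frac{\omega^*}{t}g_t&=\sum_{j<t}\omega_j\gamma_j+\omega^*\gamma_t\\
&\le\sum_{j<t}\gamma_j+(K-t+1)\nu_t=d+\lambda\kappa.
\end{aligned}
$$
Combine this with $\lambda$ times (7), dropping the nonnegative terms with $j>t$. The terms in $\kappa$ cancel, and we obtain
$$
\begin{aligned}
d+\lambda M'&\ge\lambda(t-1)+\lambda(1-g_t)+\frac{\omega^*}{t}g_t\\
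&\ge\lambda(t-1)+\frac{\omega^*}{t}\\
&=D_{t,p}+\lambda M_{t,p}.
\end{aligned}\tag{13}
$$
The second line uses $\omega^*/t\le\lambda$ and $g_t\le1$. The third uses (12).

At $\lambda=1/K$ we have $t=K$ and $p=K-1$, so (13) reads $d+M'/K\ge1$. Since $M'\le K$, this implies $d+\lambda M'\ge\lambda K$ for $0\le\lambda<1/K$.

Thus, for every $\lambda\ge0$, the quantity $d+\lambda M'$ is at least its value at one of the points defining $\Delta_K$. The function $\Delta_K$ is convex, piecewise linear and nonincreasing, so it is the maximum of its supporting lines of nonpositive slope. We conclude that
$$\rho D\ge\Delta_K\big(K-\rho(K-M)\big).\tag{14}$$
Taking $\rho=1$ completes the proof that $D^{\rm la}=\Delta_K(M)$.

### 4.3 The Closed Forms

For (i), put $t=2M+1$. The hypothesis is $t(t-1)/2\le K$, which implies $t\le K$ because $K\ge2$. The choice
$$\lambda=\max\Big\{1,\frac{2K}{t(t+1)}\Big\}$$
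satisfies (11) and gives $p=0$. Since $M=M_{t,0}$, inequality (13) gives $D\ge K/t$. This cost was achieved in Section 4.1.

For (ii), consider any point $(M,D)$ in (1). Since $p=K-tD$,
$$
M+\frac12\ge\frac{t^2+p^2}{2t}=\frac{t(1+D^2)}2+\frac{K^2}{2t}-KD\ge K\big(\sqrt{1+D^2}-D\big).
$$
The resulting inequality also holds at $(K,0)$. Its right side is convex in $D$, so it holds on the convex hull of all these points. Solving for $D$ gives, for all $M$,
$$\Delta_K(M)\ge\frac{K}{2M+1}-\frac{2M+1}{4K}.\tag{15}$$
At $M=\mu K$, the right side tends to $(1-\mu^2)/(2\mu)$.

Conversely, for $0<x<\mu$, take $t=\lfloor2xK/(1+x^2)\rfloor$ and $p=\lfloor xt\rfloor$. Then $M_{t,p}/K\to x$ and $D_{t,p}\to(1-x^2)/(2x)$. Letting $x\uparrow\mu$ proves (ii). ∎

## 5 Proof of Theorem 2

### 5.1 Achievability

Keep the layers and the renewal schedule of Section 4.1. The user no longer knows which entries will be needed, and stores secret linear combinations instead.

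Suppose a layer $w$ has just been recovered in round $j$. The user draws independent uniform vectors $r_1,\dots,r_{t-1}\in\mathbb F_q^K$ and stores the *hints* $r_s\cdot w$.

- In round $j+s$, for $1\le s<t$, the user asks for $v_s\cdot w$, where $v_s=r_s+e_{\theta_{j+s}}$. Subtracting the hint gives the desired symbol. The hint is then erased. If $s\ge t-p$, the answer $v_s\cdot w$ is kept.
- In round $j+t$, the user takes the lexicographically first minimum-size set of unit vectors that, together with $v_{t-p},\dots,v_{t-1}$, spans $\mathbb F_q^K$. The user downloads the corresponding entries. With the $p$ kept answers, these determine $w$.

The initial cache is the one that would result from earlier dummy requests for message 1. The scheme is online and decodes without error.

**Privacy.** Each $r_s$ masks only one query. So for every $\theta$, all the vectors $v_s$, over all layers and cycles, are independent, uniform and independent of $W$. This includes the vectors of the dummy rounds. The renewal queries are fixed functions of these vectors. Hence the joint distribution of $W$ and the queries does not depend on $\theta$.

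**Cost.** After round $j+r$, for $0\le r<t$, the layer holds $t-1-r$ hints and $(r-t+p+1)^+$ kept answers. Their total is $\max(t-1-r,p)$, so the cache size is again (5).

Each of the $p$ kept vectors fails to increase the rank with probability at most $1/q$. A round therefore downloads at most $(K-p+p/q)+(t-1)$ symbols in expectation. Letting $q\to\infty$ shows that
$$\Big(M_{t,p},\ D_{t,p}+1-\frac1t\Big)$$
is achievable online. Convex combinations give $D^{\rm on}\le\Delta_K(M)+1$. The choice $t=2M+1$, $p=0$ gives the upper bound in (2).

### 5.2 Converse

Theorem 1 gives $D^{\rm on}\ge D^{\rm la}=\Delta_K(M)$. When $2M+1\le K$, the lower bound in (2) follows from (15). ∎

## 6 Proof of Theorem 3

### 6.1 Achievability

Let $T<N$. Split each message into $a+b$ layers, each with $J=N(N-T)$ symbols per message. A query for a layer is a coefficient vector in $\mathbb F_q^{KJ}$, and the answer is the corresponding combination of the layer's symbols. We call that combination the *value* of the vector.

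Take $q\ge N$ to be a power of two, and fix a $T\times N$ Vandermonde matrix $G$ with distinct nodes. A *group* consists of $T$ independent uniform vectors $r_1,\dots,r_T\in\mathbb F_q^{KJ}$. It defines the masks
$$x_m=\sum_{i=1}^TG_{im}r_i,\qquad m\in[N].$$
Any $T$ masks are independent and uniform, and their values determine the values of $r_1,\dots,r_T$.

Each layer repeats a cycle of $a$ collection rounds followed by $b$ hint rounds. The $a+b$ layers are in different phases of the cycle.

**Collection rounds.** Use $N$ fresh groups. For each group, databases $1,\dots,T$ receive their masks. Each remaining database receives its mask plus the unit vector of a different desired symbol. The user learns the values of the $NT$ group vectors and all $J$ desired symbols. The download is $N^2=J/(1-\rho)$ symbols.

**Hint rounds.** Use $N-T$ fresh groups whose values are already in the cache. For each group, all $N$ databases receive their masks plus unit vectors of different desired symbols. The user subtracts the mask values and obtains all $J$ desired symbols. The download is $J$ symbols, and $T(N-T)=\rho J$ cached values are used and erased.

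**Computing the hints.** During the collection rounds of one cycle, the user sees the values of $aNT\ge(K-1)J$ independent uniform vectors. The user also sees the $J$ symbols of the message requested in the first of those rounds. Modulo the unit vectors of these $J$ symbols, the space has dimension $(K-1)J$. So together these vectors span $\mathbb F_q^{KJ}$, except with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$.

All group vectors are part of $R$. Thus, in the first collection round, the user can already express each of the $\rho Jb$ future hint vectors as a combination of this spanning set. The user keeps one running sum per hint and updates it as values arrive. No collected value needs to be stored separately. If the vectors do not span, the user sends the same queries anyway and may decode incorrectly. The initial cache is defined by dummy requests, as before.

**Privacy and correctness.** Every group is used in exactly one round. So any $T$ databases see independent uniform vectors, independent of $W$, for every $\theta$. A spanning failure affects only its own cycle. The error probability in any round is at most $(a+b)/(q-1)$, which tends to zero as $q\to\infty$.

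**Cost.** A layer holds $\rho Jb$ symbols after each collection round, and $\rho J(b-s)$ symbols after hint round $s$. Each symbol has $L/((a+b)J)$ bits. Summing over the phases, the normalized cache size and download are
$$
\frac{\rho\,\big(ab+b(b-1)/2\big)}{a+b}\qquad\text{and}\qquad\frac{a/(1-\rho)+b}{a+b}.
$$
This proves (ii).

### 6.2 Converse

The first inequality in (3) is (14). For the second, note that the left side of Lemma 1(c) is nonnegative, so we may replace its right side by the positive part. Sum over $i$ and substitute $x=i+s$:
$$
\rho\sum_{k=1}^K(k-M)^+\le\sum_{x=1}^K\sum_{s=1}^x\eta(s,x-1).
$$
By Lemma 1(a), the inner sum is at most $x\rho D$. By Lemma 1(b), it is also at most $h(x,x-1)\le K+1-x$.

The minimum of these two bounds is concave in $x$ and vanishes at $0$ and $K+1$. Its sum over the integers is therefore at most its integral:
$$
\rho\sum_{k=1}^K(k-M)^+\le\frac{(K+1)^2}{2}\cdot\frac{\rho D}{1+\rho D}.
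$$
The sum on the left equals $(K-M)(K-M+1)/2$ at integer $M$ and is linear in between. By convexity of this quadratic, the sum is at least $(K-M)(K-M+1)/2$ for every real $M\in[0,K]$. Rearranging gives the second inequality in (3).

### 6.3 Comparison with Memory Sharing

For $N=2$ and $T=1$, take $a=K-1$ and $b=1$ in (4). This achieves
$$M=\frac{K-1}{2K},\qquad D=2-\frac1K.$$
At the same cache size, memory sharing costs
$$
\Big(1-\frac{K-1}{2K^2}\Big)\big(2-2^{1-K}\big)>2-\frac1K+\frac1{K^2}-2^{1-K}.
$$
For $K\ge7$ we have $2^{K-1}>K^2$, so our point lies strictly below the memory-sharing line. Both endpoints of that line are achievable online, the one at $M=0$ by independent repetitions of the scheme of [3]. Convex combinations give a strict improvement for all $0<M<K$.

Now fix $T<N$ and let $K\to\infty$. Choose $b$ so that $\rho(a+b)/K\to\tau$, where $\tau>1-\rho$. The pair in (4) satisfies
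$$\frac MK\to\frac{\tau^2-(1-\rho)^2}{2\tau},\qquad D\to1+\frac\rho\tau.$$
By continuity in $\tau$, for $M=\mu K$ with $0<\mu<1$,
$$
\limsup_{K\to\infty}D^{\rm on}\le f(\mu):=1+\frac{\rho}{\mu+\sqrt{\mu^2+(1-\rho)^2}}.
$$
We have $f(0)=1/(1-\rho)$ and $f'(0)=-\rho/(1-\rho)^2$. If $\rho>1/2$, this slope is steeper than $-1/(1-\rho)$, so $f(\mu)<(1-\mu)/(1-\rho)$ for all small $\mu>0$. Convex combinations with $(K,0)$ extend the strict improvement to all $0<\mu<1$. This proves (iii). ∎

## 7 Conclusion

For one database, we determined the long-run value of a cache of any size when upcoming requests are known, and to within one message per request when they are not. For integer $M=o(K)$, spending and renewing the side information raises the capacity from $1/(K-M)$ to $(1+o(1))(2M+1)/K$, and no nonlinear or data-dependent strategy does asymptotically better. Renewal can also beat a public cache when there are several databases. The exact online cost for one database, and the exact tradeoff for general $T<N$, are not settled here.
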